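# THE LEAST NUMBER OF THRESHOLD ELEMENTS IN A LAYERED NET OF PARITY ORGANS

Claude

*Autonomous unpublished manuscript*

This paper determines how far the count of order $n\log n$ threshold elements, given by Horibe [1] for his random net, can be lowered by mixing parity organs of different fan-ins. As in [1], every organ is built from its own elements and reads only the preceding layer.

With completely random connections, the least count lies between $(2-o(1))\,n\log^*n$ and $(3+o(1))\,n\log^*n$. For a fixed number $L$ of layers it is asymptotic to $n$ times the $L$-fold logarithm of $n$ (Theorem 1, section 8). With freely chosen connections, when one net must keep all pairs of patterns a fixed fraction apart, the least count has order $n\alpha(n)$, where $\alpha$ is the inverse Ackermann function (Theorem 2, section 10).

## 1. Review of the problem and of earlier work.

A *net* has $n$ input points, $n$ even, which form layer 0. They are followed by layers of $N_1,\dots,N_L$ organs. The organ $\Phi_s$, with odd fan-in $s\ge3$, emits the sum modulo 2 of its $s$ input lines. Each line is attached to a point of the preceding layer, and repetitions are allowed. The net thus defines a linear map $\varphi:\mathbb F_2^n\to\mathbb F_2^{N_L}$.

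Following [1, §§3, 9], we charge $\Phi_s$ with $1+\lfloor\log s\rfloor$ threshold elements (see also [2], [3]). Here $\log$ has base 2. The *cost* $T$ of the net is the sum of these charges.

A *plan* prescribes the layers and all fan-ins. Its *random net* is obtained by attaching all lines independently and uniformly. Horibe uses a single fan-in and estimates that $T$ has order $n\log n$, whichever fan-in is chosen. He mentions plans with several fan-ins but does not study them.

Later work on mixing by circuits mostly counts wires or gates of bounded fan-in. Random layered circuits of two-qubit gates, for instance, attain the quantum Gilbert–Varshamov bound with $O(n\log n)$ gates [4]. Designed circuits whose wires may skip layers encode good codes with $O(n)$ gates [5]. Gál, Hansen, Koucký, Pudlák and Viola [6] showed that good codes take $\Theta(n\lambda_k(n))$ wires in depth $2k+2$, $k\ge1$, where $\lambda_1=\log^*$ and the further $\lambda_k$ are defined in section 9. Drucker and Li [7] reached $O(n)$ wires in depth $O(\alpha(n))$, which already gives the upper bound $O(n\alpha(n))$ in Theorem 2.

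Lower bounds on wires do not bound the present cost, because $n/\log n$ organs of fan-in about $n$ cost only $O(n)$. We shall find that under this cost each level of the Ackermann hierarchy takes one layer instead of two.

## 2. Requirements on the net.

The *stimulation area* (s-area) $\rho(x)$ of a binary vector is its fraction of ones. A vector of s-area 0 or 1 is called *constant*. The pattern space $F$ consists of the inputs of s-area $1/2$. The intersecting area of two vectors is
$$\sigma(g,g')=\tfrac12\{\rho(g)+\rho(g')-\rho(g+g')\}.$$
Since all fan-ins are odd, complementing the input complements every signal.

We call a sequence of plans *recognizing* if its random nets satisfy the following as $n\to\infty$.

(A) With probability tending to 1, $\varphi$ is one-to-one on $F$.

(B) $\rho(\varphi f)\to1/2$ and $\sigma(\varphi f,\varphi f')\to1/4$ in probability, uniformly over $f,f'\in F$ which are neither equal nor complementary.

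These are the properties asserted in Lemmas 1–3 of [1], where the independence of the outputs is derived from them.

For a single net we use two notions which concern all patterns at once. The net is *$\varepsilon$-balanced* if $|\rho(\varphi x)-1/2|\le\varepsilon$ for every nonconstant $x$. It is *$\gamma$-separating* if $\rho(\varphi f+\varphi f')\ge\gamma$ for all distinct $f,f'\in F$. An $\varepsilon$-balanced net is $(1/2-\varepsilon)$-separating.

Every vector of even weight is a sum of two patterns. If $\varphi$ is one-to-one on $F$, its kernel therefore has dimension at most 1. As each organ costs at least 2, it follows that
$$N_\ell\ge n-1\quad(1\le \ell\le L),\qquad T\ge2(n-1)L.\tag{1}$$

## 3. Elementary properties of the organs.

Suppose that a layer carries a vector of s-area $\rho$. The randomly connected organs of the next layer then emit independent signals, and $\Phi_s$ emits 1 with a probability $p$ satisfying
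$$1-2p=(1-2\rho)^s,\qquad p\le\min(s\rho,\ \tfrac12+\rho).\tag{2}$$

By Hoeffding's inequality, $m$ independent bits with $|1-2p|\le e^{-2}$ satisfy
$$\Pr\{\text{s-area}\notin[\tfrac14,\tfrac34]\}\le2e^{-m/16}.\tag{3}$$
We shall also use the fact that, for $0<\theta\le1$, at most $(e/\theta)^{\theta n}$ vectors of length $n$ have s-area at most $\theta$.

A single fan-in $s$ cannot improve on the order $n\log n$. Each output depends on at most $s^L$ input points, so a random input of weight 2 stimulates it with probability at most $2s^L/n$. Both (B) and $\gamma$-separation therefore force $s^L=\Omega(n)$. By (1), $T\ge(n-1)L\log s\ge(1-o(1))\,n\log n$.

## 4. Growth of a small area under random connections.

Put $\Lambda_0=n$ and $\Lambda_{\ell+1}=\log\Lambda_\ell$. Then $\log^*n$ is the least $\ell$ with $\Lambda_\ell\le1$. Until Theorem 1 we assume $1\le L=L(n)\le\log^*n$, so that
$$\log^*n=L+\log^*\Lambda_L\le L+\Lambda_L.\tag{4}$$

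Take a plan satisfying (1), and write $T=tn$. Fix an input of weight 2, and let $\delta_\ell$ be the expected s-area of its image in layer $\ell$. Suppose that $\delta_L\ge\gamma-o(1)$ for a fixed $\gamma\in(0,1/2]$. We shall show that $t\ge(1-o(1))(2\gamma\Lambda_L+2L)$.

If $\Lambda_L\le\sqrt L$, then $L\to\infty$ by (4), and (1) gives the claim. Otherwise $\Lambda_L\to\infty$, and we may assume $t\le\Lambda_L+2L\le3\Lambda_L^2$. In this case we first prove
$$\delta_\ell\le5t/\Lambda_\ell\qquad(0\le\ell\le L-1).\tag{5}$$

It holds for $\delta_0=2/n$. Assume it for $\ell-1$. By (2), an organ of layer $\ell$ with fan-in at most $\sqrt{\Lambda_{\ell-1}}$ emits 1 with probability at most
$$5t/\sqrt{\Lambda_{\ell-1}}=5t\,2^{-\Lambda_\ell/2}\le t/\Lambda_\ell ,$$
since $\Lambda_\ell\ge\Lambda_L$ is large. Each remaining organ costs more than $\Lambda_\ell/2$. As $N_\ell\ge n/2$, these organs form a fraction at most $4t/\Lambda_\ell$ of the layer. This proves (5).

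In particular $\delta_{L-1}\le15\Lambda_L^2\,2^{-\Lambda_L}$. By (2), an output organ with fan-in at most $2^{\Lambda_L}/\Lambda_L^3$ emits 1 with probability $o(1)$, and any other does so with probability at most $1/2+o(1)$. Hence a fraction at least $2\gamma-o(1)$ of the output organs cost more than $\Lambda_L-3\log\Lambda_L$ each. The other layers cost at least $2(n-1)(L-1)$ together. Thus we have

**LEMMA 1.** *If the plans satisfy (1) and $\delta_L\ge\gamma-o(1)$, then $T\ge(1-o(1))\,n(2\gamma\Lambda_L+2L)$.*

For recognizing plans we may take $\gamma=1/2$. For plans whose nets are $\varepsilon$-balanced with probability tending to 1, we may take $\gamma=1/2-\varepsilon$.

## 5. Construction of the inner layers.

We now build a net which grows small areas at nearly the rate allowed by (5). A few organs of large fan-in take care of the light vectors, a device familiar from LT codes [8].

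Let $n$ be large and put $a=\lceil\log\log^*n\rceil$. Each of the layers $1,\dots,L-1$ contains two kinds of organs.

* There are $M=3n/2$ *carriers*. Their fan-in is 3, except in the first layer, where it is $8^a+1$.
* For each $i$ with $a\le i\le\lceil\Lambda_2\rceil$ there are $m_i=\lceil n/(i^22^i)\rceil$ *amplifiers of class $i$*, with fan-in $2^{2^i}+1$.

Every line is attached uniformly to the whole preceding layer, without regard to these kinds.

The amplifiers of one layer cost $\sum m_i(2^i+1)=O(n/a)+O(\log n)=o(n)$. Their number $m'=\sum m_i$ is $o(n/\log^*n)$, because $2^a\ge\log^*n$. Each inner layer therefore has at most $2n$ organs, and the inner layers together cost at most
$$(3+o(1))\,nL+O(na).\tag{6}$$

For a vector $x$ put $R(x)=1/\min\{\rho(x),1-\rho(x)\}$. By (2), an organ reading $x$ has
$$|1-2p|\le e^{-2s/R(x)}.\tag{7}$$
We call a nonconstant input *sparse* if $R(x)>4^a$, and *dense* otherwise. In the next two sections $L\ge2$.

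## 6. Amplification of the sparse inputs.

The *index* of a nonconstant vector is the least $i\ge a$ with $R(x)\le2^{2^i}$. Every nonconstant input has index at most $\lceil\Lambda_2\rceil$.

Let a layer carry a vector of index $i\le\lceil\Lambda_2\rceil$. By (7) and (3), the amplifiers of class $i$ in the next layer emit at least $m_i/4$ ones and at least $m_i/4$ zeros, except with probability $2e^{-m_i/16}$. When this step succeeds, the new vector has
$$R\le 8n/m_i\le8i^22^i.\tag{8}$$
Its index is then at most $\max(a,\log i+2)\le i$.

The index never increases along successful steps, and $m_i$ is nonincreasing in $i$. An input of index $i$ therefore meets a failure with probability at most $2Le^{-m_i/16}$.

A sparse input of index $i$ has $R(x)>4^i$. For $i=a$ this is the definition, and for $i>a$ it follows from $2^{2^{i-1}}\ge4^i$. Since $a$ is large, the number of such inputs is at most
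$$2(e4^i)^{n4^{-i}}\le2e^{m_i/32}.$$
The probability that some sparse input meets a failure is thus at most $\sum_i4Le^{-m_i/32}$. This tends to 0, since every $m_i\ge n/(\log n)^2$.

In the absence of failures, the index in layer $\ell\le L-2$ is at most $\max(a,\Lambda_{\ell+2}+3)$. Indeed, this holds for $\ell=0$, and an index equal to $a$ remains $a$. If $a<i\le\Lambda_{\ell+2}+3$, then $i\le2\Lambda_{\ell+2}$, and so $\log i+2\le\Lambda_{\ell+3}+3$. One more application of (8) gives

**LEMMA 2.** *Put $k=\max(a,\lfloor\Lambda_L\rfloor+3)$. With probability tending to 1, every sparse input has an image in layer $L-1$ with $R\le8k^22^k$.*

## 7. Maintenance of the dense inputs.

There are nearly $2^n$ dense inputs, so we need a failure probability below $2^{-n}$ for each. We obtain it by adding the large deviation exponents of successive layers. Put
$$h(b)=\tfrac12\{(1+b)\ln(1+b)+(1-b)\ln(1-b)\}=\frac{b^2}2+\frac{b^4}{12}+\frac{b^6}{30}+\cdots,$$
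$$D(b,u)=h(b)-\tfrac12(1+b)\ln(1+u)-\tfrac12(1-b)\ln(1-u).$$
Consider $M$ independent, identically distributed bits with $|1-2p|=u$. By the usual relative entropy bound for binomial probabilities, their s-area $\rho$ satisfies
$$\Pr\{|1-2\rho|=b\}\le2e^{-MD(b,u)}.\tag{9}$$

Let $\beta=0.88$ and $G(u)=0.94\ln(1+u)+0.06\ln(1-u)$. For $0\le u\le\beta$ and $0\le b\le1$,
$$D(b,u)\ge h(\min(b,\beta))-G(u).\tag{10}$$
For $b\le\beta$ this holds because $h(b)-D(b,u)$ increases with $b$ and equals $G(u)$ at $b=\beta$. For $b\ge\beta$ it holds because $D(b,u)$ increases with $b$ when $b\ge u$.

We also need the inequality
$$G(b^3)\le h(b)\qquad(0\le b\le\beta).\tag{11}$$
The function $G$ is concave, with $G'(u)=(\beta-u)/(1-u^2)$. Its tangents at $0$ and $2/5$ give $G(u)\le0.88u$ and $G(u)\le0.058+4u/7$. The first tangent proves (11) for $b\le0.56$. For the remaining range put
$$w(b)=b^2/2+b^4/12+b^6/30-4b^3/7.$$
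The quotient $w'(b)/b=1-12b/7+b^2/3+b^4/5$ decreases on $[0,1]$. Hence the minimum of $w$ on $[0.56,0.88]$ is attained at an endpoint. Since $w(0.56)>0.065$ and $w(0.88)>0.063$, the second tangent completes the proof of (11).

Now fix a dense input. Let $b_\ell=|1-2\rho_\ell|$, where $\rho_\ell$ is the s-area among the carriers of layer $\ell$, and put $b_0=0$. Given the preceding layer, the carriers of layer $\ell$ are independent and identically distributed, with
$$|1-2p|\le b_{\ell-1}^3+\eta,\qquad \eta=\max\{3m'/M,\ e^{-2^{a+1}}\}=o(1/L).$$
For $\ell=1$ this follows from (7). For $\ell>1$ it follows from (2), since the whole preceding layer has $|1-2\rho|\le\min(1,b_{\ell-1}+m'/M)$.

We have $0\le G'\le1$ on $[0,\beta]$. As long as $b_{\ell-1}<\beta$, formulas (9)–(11) therefore give
$$\Pr\{b_\ell=b\mid\text{earlier layers}\}\le2\exp\{-M[h(\min(b,\beta))-h(b_{\ell-1})-\eta]\}.$$

Consider a sequence $b_1,\dots,b_\ell$ which reaches $[\beta,1]$ for the first time at its last term. The exponents telescope, so its probability is at most $2^L\exp\{-M(h(\beta)-L\eta)\}$. There are at most $L(M+1)^L=e^{o(n)}$ such sequences. Moreover $h(\beta)>0.466$, so that $Mh(\beta)>0.699\,n$, while $\ln2<0.694$.

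We may consequently sum over all dense inputs. With probability tending to 1, each of them produces at least $0.09n$ ones and $0.09n$ zeros among the carriers of every inner layer. This yields

**LEMMA 3.** *With probability tending to 1, every dense input has an image in layer $L-1$ with $R\le23$.*

## 8. The output layer and the number of threshold elements.

Fix inner layers for which the conclusions of Lemmas 2 and 3 hold. Put $j=\lceil\log(8k^22^k)\rceil$ if $L\ge2$, and $j=\lceil\log n\rceil$ if $L=1$. Every nonconstant input then has $R\le2^j$ in layer $L-1$. Also $j\to\infty$ and $j\le(1+o(1))\Lambda_L+O(a)$.

Take $N$ output organs of fan-in $j2^j+1$, each costing $(1+o(1))j$. By (7), the outputs for a nonconstant input are independent and identically distributed, with
$$|1-2p|\le e^{-2j}.\tag{12}$$

First choose $N=\lceil(1+1/j)n\rceil$. Applying (12) to $f$, $f'$ and $f+f'$ gives (B). The all-one input is not in the kernel of $\varphi$. The probability that some nonconstant input lies in it is at most
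$$2^n\Big(\frac{1+e^{-2j}}2\Big)^N\le\exp\Big\{-\frac{n\ln2}j+2ne^{-2j}\Big\}\to0 .$$
Thus $\varphi$ is one-to-one on all $2^n$ inputs, with probability tending to 1.

Independence of the outputs follows by the calculation used for the leftover hash lemma [9]. Let $P$ be a distribution on $F$, put $\zeta=\sum_fP(f)^2$, and select $d$ outputs. The $\chi^2$-distance of their joint law from the uniform law is
$$\sum_{S\ne\emptyset}E\,(-1)^{\sum_{i\in S}\varphi(f+f')_i}.$$
Here $S$ runs over subsets of the selected outputs, and $f,f'$ are independent with law $P$. By the Cauchy–Schwarz inequality, $f+f'$ is constant with probability at most $2\zeta$. By (12), the mean of the distance over the connections of the last layer is at most $2^d(2\zeta+e^{-2j})$. For fixed $d$ this tends to 0 whenever $\zeta\to0$, which is Assumption 3 of [1].

Alternatively, fix $\varepsilon\in(0,1/2)$ and choose $N=\lceil\kappa n\rceil$, where $\kappa$ is any constant satisfying the Gilbert–Varshamov condition $\kappa h(2\varepsilon)>\ln2$. By (9), (12) and $D(b,u)\ge h(b)-u$, the net fails to be $\varepsilon$-balanced with probability at most
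$$2^{n+1}(N+1)\exp\{-N(h(2\varepsilon)-e^{-2j})\}\to0.$$

It remains to add the cost $(1+o(1))Nj$ to (6). By (4), $a=o(L+\Lambda_L)$, so the terms $O(na)$ are negligible. The choice $L=\log^*n$ gives cost at most $(3+o(1))\,n\log^*n$ for either value of $N$.

In the other direction, (4) shows that $2\gamma\Lambda_L+2L\ge2\log^*n-O_\gamma(1)$ in Lemma 1. Plans with $L>\log^*n$ are covered by (1). These results combine into

**THEOREM 1.** *Let the connections be completely random.*

*(i) For $1\le L=L(n)\le\log^*n$, every recognizing sequence of plans with $L$ layers has*
$$T\ge(1-o(1))\,n(\Lambda_L+2L),$$
*and there is such a sequence with*
$$T\le(1+o(1))\,n(\Lambda_L+3L).$$
*In particular, for fixed $L$ the least cost is asymptotic to $n\Lambda_L$.*

*(ii) When $L$ is unrestricted, the least cost lies between $(2-o(1))\,n\log^*n$ and $(3+o(1))\,n\log^*n$. The same bounds hold if the net is instead required to be $\varepsilon$-balanced with probability tending to 1, for fixed $\varepsilon\in(0,1/2)$.*

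## 9. A lower bound for arbitrary connections.

We now allow the connections between consecutive layers to be chosen freely. For integers $q\ge1$ put $A_0(q)=2^q$, and let $A_{k+1}(q)$ be the result of applying $A_k$ to 1 a total of $q$ times. By induction, $A_k(q)$ is nondecreasing in $k$, and
$$A_k(q)\ge2^q,\qquad A_k(q+1)\ge2A_k(q),\qquad A_{k+1}(q+1)\ge A_k(2^q).\tag{13}$$
Define $\lambda_k(n)=\min\{q:A_k(q)\ge n\}$ and $\alpha(n)=\min\{k\ge1:A_k(k)\ge n\}$.

We need auxiliary functions $W_\ell$, beginning with $W_0(q)=q$. Given $W_\ell$ and $q$, put
$$S_0=32q,\qquad S_{i+1}=2^{\,2q\,W_\ell(2qS_i)},\qquad W_{\ell+1}(q)=S_{2q}.$$
The sequence $S_i$ is increasing. We claim that
$$W_\ell(q)\le A_\ell(16q).\tag{14}$$
This is clear for $\ell=0$. Assume it for $\ell$, and write $A=A_\ell$ and $B=A(A(S_i))$. Then $W_\ell(2qS_i)\le A(S_i^2)\le B$ and $2qB\le B^2\le A(B)$. Hence $S_{i+1}\le A(A(B))$, so each step is bounded by four applications of $A$. Since $S_0\le A_{\ell+1}(8q)$, we obtain $S_{2q}\le A_{\ell+1}(16q)$.

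Consider any net of cost $tn$. Call a point of the net *active* on a subspace $V\subset\mathbb F_2^n$ if its signal is not identically zero on $V$. We prove the following by induction on $\ell$.

$(\ast)$ *Let $q\ge t$ be a positive integer, and give the points of layer $\ell$ nonnegative weights with sum at most 1. There is a subspace $V$ with $\dim V\ge n/W_\ell(q)-1$ whose active points in that layer weigh at most $1/q$.*

The proof selects a range of fan-ins with small weight, in the manner of the lower bounds for superconcentrators [10], [11].

For $\ell=0$, take the vectors supported on the $\lfloor n/q\rfloor$ lightest input points.

Now let weights $\nu$ be given on layer $\ell+1$. For some $0\le i<2q$, the organs with fan-in in $(S_i,S_{i+1}]$ weigh at most $1/(2q)$. Call an organ *small* if its fan-in is at most $S_i$, and *large* if it exceeds $S_{i+1}$.

Let every line of a small organ $g$ pass the weight $\nu(g)/S_i$ to the point of layer $\ell$ which it reads. These new weights sum to at most 1. Apply $(\ast)$ to them with $2qS_i$ in place of $q$, and put $W=W_\ell(2qS_i)$. We obtain a subspace $V'$ of dimension at least $n/W-1$. Every small organ active on $V'$ reads an active point. Such organs therefore have $\nu$-weight at most $S_i/(2qS_i)=1/(2q)$.

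Each large organ costs more than $\log S_{i+1}=2qW$, so there are at most $tn/(2qW)\le n/(2W)$ of them. Let $V$ be the subspace of $V'$ on which they all vanish. Then
$$\dim V\ge n/(2W)-1\ge n/W_{\ell+1}(q)-1,$$
and the organs active on $V$ weigh at most $1/q$. This proves $(\ast)$.

Suppose now that the net is $\gamma$-separating, and put $S=2^{\lceil8t/\gamma\rceil}$ and $q=\lceil2S/\gamma\rceil$. The number of outputs with fan-in above $S$ is at most $\gamma n/8$, which by (1) is at most $\gamma N_L/4$.

Let each line of the remaining outputs pass the weight $1/(SN_L)$ to the point which it reads, and apply $(\ast)$ to layer $L-1$. At most $SN_L/q\le\gamma N_L/2$ of these outputs are active on the resulting $V$. Hence $\rho(\varphi x)<\gamma$ for every $x\in V$.

It follows that $V$ contains no nonzero vector of even weight. Therefore $\dim V\le1$, and $n\le2W_{L-1}(q)$. For $L=1$ this says $n\le2q$. For $L\ge2$ it gives $\lambda_{L-1}(n)\le16q+1$, by (13) and (14). Finally $\log q=O_\gamma(t)$, and $t\ge L$ by (1). Thus we have

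**LEMMA 4.** *There is $c_\gamma>0$ such that every $\gamma$-separating net has cost at least $c_\gamma n\log n$ if $L=1$, and at least $c_\gamma n\{L+\log\lambda_{L-1}(n)\}$ if $L\ge2$.*

## 10. A net attaining the lower bound.

We first build a circuit whose parity gates may have any fan-in and may read any earlier signals. A gate of fan-in $s$ costs $1+\lfloor\log\max(s,1)\rfloor$. The division of the inputs into ranges of weight, each with its own subcircuit, is taken from [6].

Given several groups of signals, a *$K$-sampler* draws $K$ signals uniformly from each group, keeps each draw with probability $1/2$, and adds those kept. All choices are independent. If an input gives the groups s-areas $\rho_1,\rho_2,\dots$, the sampler has
$$0\le1-2p=\prod_i(1-\rho_i)^K\le\exp(-K\max_i\rho_i).\tag{15}$$

Let $B(r,r')$ be the set of inputs with $(r')^{-4}\le\rho(x)\le r^{-4}$. It is empty if $r^4>n$, and such ranges will be omitted. A group of gates *detects* a set of inputs if it has s-area at least $1/4$ on each of them. Let $r_0$ be a large absolute integer. We claim:

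$(\ast\ast)$ *For integers $d\ge1$ and $r_0\le r\le n^{1/4}$, the set $B(r,A_{d-1}(r))$ is detected in a circuit of depth at most $d$ and cost at most $n/r$.*

In every case the detecting group consists of $m=\lceil n/r^3\rceil$ independent samplers. At most $(er^4)^{n/r^4}<\frac12e^{m/16}$ inputs have s-area at most $r^{-4}$. By (3) and (15), a successful choice of samplers exists as soon as $K\max_i\rho_i\ge2$ throughout the set to be detected.

For $d=1$, sample the input points with $K=2^{4r+1}$. The cost is at most $m(4r+2)\le10n/r^2$.

To pass from $d$ to $d+1$, put $r_1=2^r$ and $r_{i+1}=A_{d-1}(r_i)$ for $1\le i\le r$. Then $r_{r+1}\ge A_d(r)$. Detect $B(r,r_1)$ by the circuit of depth 1, and each $B(r_i,r_{i+1})$ by induction. Place $m$ samplers with $K=8$ above these groups. Each has fan-in at most $8(r+1)$, so the total cost is at most
$$\frac{10n}{r^2}+\sum_{i\ge1}\frac n{r_i}+\frac{10n}{r^2}\le\frac{20n}{r^2}+\frac{2n}{2^r}\le\frac nr .$$
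This proves $(\ast\ast)$.

Now let $L\ge2$ and $k=\lambda_{L-1}(n)$. Starting from $r_0$, put $r_{i+1}=A_{L-2}(r_i)$, so that $r_k\ge n$. Detect the sets $B(r_i,r_{i+1})$, $0\le i<k$, in depth $L-1$. Their circuits cost at most $n$ in all. Add the input points as one more group. Every nonzero input now gives some group an s-area of at least $r_0^{-4}$.

As outputs take $\lceil2n/\varepsilon^2\rceil$ samplers of these groups, with $K=\lceil r_0^4\ln(1/\varepsilon)\rceil$. By (15), each has $|p-1/2|\le\varepsilon/2$. By Hoeffding's inequality, a given nonzero input has output s-area outside $[1/2-\varepsilon,1/2+\varepsilon]$ with probability at most $2e^{-n}$. Some choice therefore succeeds for all nonzero inputs. The outputs cost $O_\varepsilon(n\log(k+1))$.

To obtain a net, build this circuit on the first $n-1$ input points. Pad every gate with lines from the last input point until its fan-in is odd and at least 3. The outputs are unchanged when the last input is 0, and complementing the input complements them. The padded circuit is therefore $\varepsilon$-balanced.

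Put the outputs in layer $L$ and every other gate in the layer given by its depth. Carry the at most $2n$ input and inner signals forward by organs $\Phi_3$ whose three lines read the same point. This adds $O(nL)$ to the cost, and the total matches Lemma 4. For $L=1$, section 8 supplies a matching net.

Lastly we minimize over $L$. The choice $L=\alpha(n)+1$ gives $\lambda_{L-1}(n)\le\alpha(n)$, and so cost $O_\varepsilon(n\alpha(n))$. Conversely, for $L\ge2$ put $v=\lceil L+\log\lambda_{L-1}(n)\rceil$. By (13), $n\le A_v(2^v)\le A_{v+1}(v+1)$, whence $v\ge\alpha(n)-1$. We arrive at

**THEOREM 2.** *Fix $\varepsilon\in(0,1/2)$, and let the connections between consecutive layers be arbitrary. For large even $n$, the least cost of an $\varepsilon$-balanced net with $L$ layers is*
$$\Theta(n\log n)\quad(L=1),\qquad\Theta\big(n\{L+\log\lambda_{L-1}(n)\}\big)\quad(L\ge2),$$
*with constants depending only on $\varepsilon$. The least cost over all $L$ is $\Theta(n\alpha(n))$. The same holds for $(1/2-\varepsilon)$-separating nets.*

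For example, a balanced net of two layers has least cost of order $n\log\log n$ with random connections, and of order $n\log\log^*n$ with the best connections.

## 11. A remark on the assumptions.

Theorem 1 uses uniformly random connections, and Theorem 2 uses one net for all pairs of patterns. If both conditions are dropped, a linear cost suffices for (A) and (B).

To see this, let the first layer copy the inputs $x_i$ and contain $\lceil\sqrt n\rceil$ further randomly connected organs $y_u$ of fan-in $n^2+1$. Let the second layer copy the $y_u$ and emit $x_i+y_u+y_v$ for each $i$, with $u,v$ chosen independently at random for each $i$. This net is one-to-one. By (7), the s-area of $y$ tends to $1/2$ in probability for every nonconstant input, and (B) follows. The cost is $(4+o(1))n$.

Both theorems count separately built parity organs and make no charge for lines, as in [1]. They do not bound general threshold circuits. The exact constant in Theorem 1(ii) remains undetermined between 2 and 3.
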